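# The Computational Limits of Atomic Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic sparsification compresses a gradient by sampling from its decomposition into simple atoms, and richer atoms promise shorter messages. On the convex hull of $n\times n$ unit rank-one matrices with $k$-sparse factors, $b$ bits suffice for an unbiased estimate with variance $\tilde O(k/b)$. Entry-wise and singular value sparsification give $\tilde O(k^2/b)$ and $\tilde O(n/b)$. We prove that, under the planted clique conjecture, this gain cannot be realized in polynomial time. If the gradient is given as an array and $2\le b\le n^2$, the best worst-case variance of a polynomial-time unbiased compressor is $\tilde\Theta(\min\{k^2,n\}/b)$, whatever its message format. For tensors of order $p$ it is $\tilde\Theta(\min\{k^p,n^{p/2}\}/b)$, under the hypergraph version of the conjecture.

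The same quantity governs distributed averaging and regularized convex training by arbitrary polynomial-time interactive protocols, biased or not. This holds for total budgets between one bit per coordinate and one bit per coordinate per worker. The lower bounds follow from a general theorem on symmetric, isotropic, efficiently samplable atoms: if one atom is hard to detect in Gaussian noise, then a vector of small atomic norm can be indistinguishable from a vector that contains full-dimensional Gaussian noise.

## 1 Introduction

Workers in a distributed training system spend much of their time sending gradients. The usual remedy is to compress them, by quantization [2], by sparsification with error feedback [3], or by low-rank approximation [4].

Wang et al. [1] placed several such methods in one framework, ATOMO. It writes a gradient as a combination of *atoms* and sends a reweighted random subset of them. Their starting point was to ask how small the variance of an unbiased gradient estimate can be for a given number of bits. They compared two choices of atoms, the entries of a matrix and its singular components. They left open which other atomic sets reduce communication, and what can be gained by also sparsifying the singular vectors.

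If computation is free, the gain is large. A rank-one matrix with $k$-sparse factors takes about $k$ numbers to describe, compared with $k^2$ entries or $2n$ coordinates of dense singular vectors. Sampling extends this saving to any average of such matrices, provided that the worker can find the terms of the average.

Finding the terms appears to be hard, but this does not settle the question. A compressor need not output a decomposition. It can use any code, and a training protocol can also use bias, memory and interaction. We show that, under planted clique conjectures, none of these recovers the saving in polynomial time.

**Our Contributions.** We determine, up to logarithmic factors, the polynomial-time communication cost of gradients built from sparse rank-one atoms. The result covers every sparsity level and every fixed tensor order (Theorem 1 and Table 1).

| Unit atoms | Unlimited time | Polynomial time | Attained by |
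|---|---|---|---|
| $uv^T$ with $k$-sparse factors | $\tilde O(k)$ | $\tilde\Theta(\min\{k^2,n\})$ | entry-wise or spectral ATOMO |
| rank-one, order 3 | $\tilde O(n)$ | $\tilde\Theta(n^{3/2})$ | the scheme of Section 5.2 |
| rank-one, order 4 | $\tilde O(n)$ | $\tilde\Theta(n^2)$ | spectral ATOMO after reshaping |
| order $p$ with $k$-sparse factors | $\tilde O(k)$ | $\tilde\Theta(\min\{k^p,n^{p/2}\})$ | the schemes of Section 5 |

*Table 1: Bits times worst-case variance on the convex hull of the atoms, with at most one bit per coordinate. The lower bounds assume the planted clique conjecture of the corresponding order.*

For matrices, the better of the two methods of [1] is therefore optimal among all efficient methods on these classes, up to logarithms. This is so even at $k=\sqrt n$, where unlimited computation saves a factor of nearly $\sqrt n$.

Our main tool applies to general atoms. We show that if one random atom of strength $\lambda$ is hidden by Gaussian noise, in the sense of Definition 1, then efficient compression of the convex hull costs $\tilde\Omega(\lambda^2)$ (Theorems 2 and 6). Conversely, every tractable convex relaxation of the hull gives an efficient compressor whose cost is its squared Gaussian width, up to logarithms (Lemma 9).

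**Relation to Prior Work.** The lower bounds for distributed mean estimation and gradient compression in [5, 6, 7] are information-theoretic. Bounds of that kind also apply to inefficient methods, so they cannot exceed the "unlimited time" column of Table 1. To our knowledge, no earlier lower bound for gradient compression exploits running time.

For matrices, our gradient class is the unit ball of the $(k,k)$-trace norm of Richard, Obozinski and Vert [8]. Several computational obstacles are known for this norm and its tensor analogues. They concern particular convex programs [9, 10], recovery from sampled entries [11], approximation of sparse spectral norms [12], and recovery of components by low-degree polynomials [13]. In each case the algorithm, the measurements or the form of the output is prescribed. Here the encoder sees the whole gradient and may send anything.

We borrow several ideas. That pseudo-entropy prevents efficient compression goes back to Yao [14] and Håstad et al. [15]. Nagda and Raghavendra [16] showed that planted clique hardness limits efficient tests to the advantage of low-degree polynomials. Their idea of amplifying an advantage that low-degree terms cannot explain motivates Lemma 4. Matching moments between two priors is a standard device in statistics, as in [17]. Our main new step uses matched moments to exchange atoms for true Gaussian noise, which then hides larger atoms in turn.

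## 2 Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean norm and $G\sim\mathcal N(0,I_N)$. Fix $p\ge2$. For $1\le k\le n$ and $N=n^p$, let
$$K_{p,k}=\operatorname{conv}\{u_1\otimes\cdots\otimes u_p:\ u_i\in\mathbb R^n,\ \|u_i\|=1,\ \|u_i\|_0\le k\}\subset\mathbb R^N .$$
Implicit constants may depend on $p$, and a tilde hides powers of $\ln N$.

A *protocol* involves a server and $P$ workers, who share randomness and see a common transcript. At each step the server uses the transcript and the shared randomness either to stop and give an output, or to name a worker. The named worker appends one bit. Workers may keep any local state, and broadcasts by the server are free. A *$B$-bit protocol* sends at most $B$ bits in expectation on every valid input.

For a symmetric convex set $K$ of gradients we consider three tasks. Each error is a supremum over valid inputs.

1. **Unbiased compression.** One worker holds $x\in K$, and the output must satisfy $\mathbb E\hat x=x$. The error is the variance $\mathbb E\|\hat x-x\|^2$. We write $b$ for the budget in this task.
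2. **Averaging.** Worker $i$ holds $x_i\in K$. The error is $\mathbb E\|\hat x-\bar x\|^2$, where $\bar x=\frac1P\sum_i x_i$. Bias is allowed.
3. **Training.** Worker $i$ has a subgradient oracle for a convex function $f_i$ whose subgradients lie in $K$. For a fixed $\gamma>0$, let $f(w)=\frac1P\sum_if_i(w)+\frac\gamma2\|w\|^2$. The error is $\mathbb Ef(\hat w)-\min f$.

Gradients are supplied as arrays, without a decomposition. A protocol is *efficient* if the total expected running time of all parties is polynomial in $N$ on valid inputs. A *test* is a randomized polynomial-time algorithm that accepts or rejects. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. Two random vectors are *indistinguishable* if every test accepts them with probabilities that differ negligibly.

All parameters are efficiently computable functions of the dimension, and real inputs are read digit by digit. We describe reductions using exact real random variables. Up to negligible total variation, every vector passed to a test has a Gaussian component of at least inverse-polynomial variance. Generating it to polynomially many digits therefore changes the digits read by the test only with negligible probability.

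**Conjecture $\mathrm{PC}_p$.** Consider the random $p$-uniform hypergraph on $m$ vertices with edge probability $1/2$, and the same hypergraph with a clique planted on a uniformly random set of prescribed size $o(\sqrt m)$. No test distinguishes them with both error probabilities tending to zero along an infinite sequence of $m$.

For $p=2$ this is the planted clique conjecture [18]. For $p\ge3$ it is the hypergraph version, used for example in [19].

**Theorem 1.** *Let $K=K_{p,k}$ and $\Lambda=\min\{k^p,n^{p/2}\}$. Suppose that $2\le b\le N$, $P\le\mathrm{poly}(N)$ and $N\le B\le PN$. For $S>0$, consider the error levels*
$$\frac Sb\ \ \text{(unbiased compression)},\qquad \frac SB\ \ \text{(averaging)},\qquad \frac S{\gamma B}\ \ \text{(training)}.$$

1. *Assume $\mathrm{PC}_p$. For all large $n$, every efficient protocol for one of these tasks has error at least the corresponding level with $S=\Omega(\Lambda/\ln^{p+14}n)$.*
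2. *Efficient protocols attain all three levels with $S=O(\Lambda\ln^4n)$. For even $p$, entry-wise or spectral ATOMO attains them with $S=O(\Lambda\ln n)$.*
3. *Without a limit on running time, all three levels are attained with $S=O(k\ln n)$.*

We prove part 1 in Sections 3 and 4, and parts 2 and 3 in Section 5. The longer proofs are in the appendices.

## 3 Hidden Atoms and Incompressible Gradients

Call a distribution $\mu$ on unit vectors of $\mathbb R^N$ *admissible* if it is symmetric, can be sampled in polynomial time, and satisfies $\mathbb E_{a\sim\mu}aa^T=I/N$. Let $K_\mu$ be the convex hull of its support, and let $\|\cdot\|_\mu$ be the atomic norm with unit ball $K_\mu$. For every $z$,
$$\max_{a\in K_\mu}\langle a,z\rangle\ge(\mathbb E\langle a,z\rangle^2)^{1/2}=\|z\|/\sqrt N .$$
Hence $K_\mu$ contains the Euclidean ball of radius $N^{-1/2}$, that is,
$$\|x\|_\mu\le\sqrt N\,\|x\|. \tag{1}$$

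**Definition 1.** A *detector at strength $\lambda$* is a test with the following two properties, for some constant $c$ and along an infinite sequence of $N$.

- It accepts $G$ with negligible probability.
- It accepts $G+\lambda a$ with probability $1-o(1)$, uniformly over $a$ in a set of $\mu$-measure at least $N^{-c}$.

If there is no such test, $\mu$ is *hidden at strength $\lambda$*.

**Theorem 2.** *Let $\mu$ be admissible and hidden at strength $\lambda\in[1/N,\sqrt N]$. Put $D=\lceil\ln N\rceil$ and $R=25ND^6/\lambda$. There are efficiently samplable random vectors $X$ and $X'$ such that:*

1. *$\|X\|_\mu\le R$, except with negligible probability;*
2. *$X$ is indistinguishable from $X'+G$, where $G$ is independent of $X'$.*

Two natural approaches to this theorem fail. A plain sum of random atoms need not look Gaussian, since for rank-one tensors a statistic of degree four tells the two apart [13]. Adding enough true noise to hide each atom does not work either, because that noise can have atomic norm far above $R$. A compressor is free to fail on such inputs.

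We instead use two distributions of amplitudes whose second moments differ but whose higher even moments agree up to order $2D$. In the presence of some noise, atoms with the first distribution look like atoms with the second distribution plus more noise. The extra noise hides larger atoms, so the exchange can be repeated. In this way the noise level grows from $1/N$ to $1$.

### 3.1 The construction

For $1\le j\le D$, define the finite-difference weights
$$\beta_j=\frac1{j^2}\prod_{i\le D,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j+1}}{j^2}\cdot\frac{(D!)^2}{(D-j)!\,(D+j)!}.$$
They are positive for odd $j$, negative for even $j$, and satisfy $|\beta_j|\le2/j^2$. The numbers $j^2\beta_j$ are the values at $0$ of the Lagrange basis for the nodes $1^2,\dots,D^2$. Therefore
$$\sum_j|\beta_j|\le4,\qquad \sum_j\beta_jj^2=1,\qquad \sum_j\beta_jj^q=0\quad(q=4,6,\dots,2D). \tag{2}$$
Set
$$h=D^{-4},\qquad \alpha=h\lambda,\qquad \rho=\frac{2N}{\alpha^2},\qquad \sigma_t=e^{t-D}\quad(0\le t\le D).$$

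For each $j$, run an independent Poisson process of rate $\rho|\beta_j|$ on $[0,D]$. An arrival of type $j$ at time $s$ contributes the vector $j\alpha\sigma_sa$, where $a\sim\mu$ is drawn afresh. Let $Z_t$ be the sum of the contributions of even type in $[0,t]$ and of odd type in $(t,D]$. With $G$ independent of the arrivals, define
$$H_t=\sigma_tG+Z_t,\qquad X=H_0,\qquad X'=Z_D .$$
The path $H_t$ runs from $X$ to $H_D=X'+G$. All these vectors are efficiently samplable, since $\rho\le2N^3D^8$.

### 3.2 From a distinguisher to a detector

For $g\in L^2(\mathcal N(0,I))$, write $g^{=q}$ for its Hermite component of degree $q$, and $\|g\|_2$ for its norm. The noise operator
$$U_rg(y)=\mathbb E\,g\big(ry+\sqrt{1-r^2}\,G\big)$$
satisfies $U_rg=\sum_qr^qg^{=q}$.

Let $\phi:\mathbb R^N\to[0,1]$ be the acceptance probability of a test. With $\xi$ an independent uniform sign, define
$$\phi_t(z)=\mathbb E\,\phi(\xi\sigma_tz+Z_t).$$
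This function is even and takes values in $[0,1]$. Our detection statistic and its mean are
$$F_t=\sum_{j=1}^D\beta_j\big(U_{jh}\phi_t-\phi_t^{=0}\big)-h^2\phi_t^{=2},\qquad \Delta_t(a)=\mathbb E\,F_t(G+\lambda a). \tag{3}$$

The first lemma shows that any change in the behavior of the test along the path appears in this mean.

**Lemma 3.** *For large $N$, we have $|\Delta_t(a)|\le N$ for all $t$ and all unit vectors $a$. Moreover,*
$$\frac d{dt}\mathbb E\,\phi(H_t)=-\rho\,\mathbb E_{a\sim\mu}\Delta_t(a).$$

The second lemma shows that even a very small mean can be detected from one sample.

**Lemma 4.** *Let $2\le d\le D$ be an integer, and put $\tau=D^{-3d}$. For every $t$:*

1. *$\Pr\big(|F_t(G)|\ge\tau/4\big)\le256D^{-6D}$.*
2. *If $|\Delta_t(a)|\ge D^{-d}$, then $\Pr\big(|F_t(G+\lambda a)|\le3\tau/4\big)=O(1/D)$.*

For $d$ of order $\ln N/\ln\ln N$, the threshold $\tau$ is inverse-polynomial, so $F_t$ can be evaluated accurately enough by sampling. This gives Theorem 2. The details are in Appendix A.3.

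### 3.3 The communication lower bound

True Gaussian noise cannot be summed cheaply, even with interaction.

**Lemma 5.** *Suppose that $M$ workers hold independent Gaussian vectors $z_1,\dots,z_M\in\mathbb R^N$ with identity covariance and arbitrary means. Let $\theta>0$. The probability that a protocol stops within $\ell$ bits and outputs $y$ with $\|y-\sum_iz_i\|^2\le\theta MN$ is at most $2^{\ell/M}(e^2\theta)^{N/2}$.*

The length and accuracy of an efficient protocol can be checked efficiently. Theorem 2 therefore transfers Lemma 5 to inputs of small atomic norm.

**Theorem 6.** *Let $\mu$ be admissible and hidden at strength $\lambda\in[1/N,\sqrt N]$. There is a universal $c>0$ such that the following hold on $K_\mu$ for all large $N$.*

1. *If $P\le\mathrm{poly}(N)$ and $N\le B\le PN$, every efficient $B$-bit averaging protocol has error at least $c\lambda^2/(B\ln^{12}N)$.*
2. *In the same range, every efficient $B$-bit training protocol has error at least $c\lambda^2/(\gamma B\ln^{12}N)$.*
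3. *If $1\le b\le N$, every efficient $b$-bit unbiased compressor has variance at least $c\lambda^2/(b\ln^{12}N)$.*

## 4 Relation to Planted Clique

Let $\kappa=\min\{k,\lfloor\sqrt n/\ln n\rfloor\}$. Let $\mu_\kappa$ be the law of $u_1\otimes\cdots\otimes u_p$, where the $u_i$ are independent and uniform among vectors with exactly $\kappa$ nonzero entries, each equal to $\pm\kappa^{-1/2}$. Since $\mathbb Eu_iu_i^T=I/n$, this distribution is admissible. Also $K_{\mu_\kappa}\subseteq K_{p,k}$.

**Lemma 7.** *Under $\mathrm{PC}_p$, the distribution $\mu_\kappa$ is hidden at strength $\lambda=\kappa^{p/2}/\ln n$.*

This $\lambda$ lies in $[1/N,\sqrt N]$ for large $n$, and $\lambda^2=\Omega(\Lambda/\ln^{p+2}n)$. Theorem 6 now gives part 1 of Theorem 1.

## 5 Attaining the Bound

It suffices to construct unbiased compressors. Appendix B.4 shows that variance $S/b$, with $S\ge1$, yields averaging error $O(S/B)$ and training error $O(S/(\gamma B))$.

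### 5.1 Entry-wise, spectral and joint sparsification

The next lemma restates the analysis of ATOMO [1] in terms of bits.

**Lemma 8.** *Let $K$ lie in the unit ball and let $L\ge1$. Suppose that each $x\in K$ has a decomposition $x=\sum_i\lambda_ia_i$ with $\sum_i|\lambda_i|\le L$. Suppose also that each atom has an unbiased $\ell$-bit description with second moment $O(1)$. Then, for each $b\ge2$, atomic sparsification gives an unbiased $b$-bit compressor with variance $O(L^2\ell/b)$.*

Table 2 applies the lemma to three decompositions of $x\in K_{p,k}$.

| Decomposition | $L$ | Bits per atom | Bits times variance |
|---|---|---|---|
| Entries | $k^{p/2}$ | $O(\ln n)$ | $O(k^p\ln n)$ |
| SVD of the $n^{p/2}\times n^{p/2}$ reshaping, $p$ even | $1$ | $O(n^{p/2}\ln n)$ | $O(n^{p/2}\ln n)$ |
| Sparse rank-one atoms | $1$ | $O(k\ln n)$ | $O(k\ln n)$ |

*Table 2: Three atomic decompositions of the same gradient.*

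The values of $L$ follow by convexity. Each generator of $K_{p,k}$ has entry-wise $\ell_1$ norm at most $k^{p/2}$, and its reshaping has nuclear norm $1$.

To describe a rank-one atom, we round its factors stochastically and independently. For a unit factor with at most $s$ nonzero entries, we use a grid of width $1/s$. The rounded factor takes $O(s\ln n)$ bits and has second moment at most $2$. By independence, the product of the rounded factors is unbiased and has second moment at most $2^p$.

The first two rows are efficient, and they prove part 2 of Theorem 1 for even $p$. The last row proves part 3. It also becomes efficient if the worker is given a polynomial-size decomposition into sparse rank-one atoms.

### 5.2 Tensors of odd order

For odd $p$, the most balanced reshaping gives only $\tilde O(n^{(p+1)/2})$. To reach $n^{p/2}$, we apply atomic sparsification to a telescoping sum of compressed sensing estimates, in the manner of Rhee and Glynn [20]. Write $W(C)=\mathbb E\sup_{z\in C}\langle G,z\rangle$ for the Gaussian width of a set $C$.

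**Lemma 9.** *Let $C\supseteq K$ be a closed symmetric convex subset of the unit ball. Suppose that a deterministic polynomial-time algorithm, given rational $A$ and $y$, finds $z\in C$ that minimizes $\|Az-y\|$ over $C$ to within additive error $1$. Then, for $2\le b\le N$, there is an efficient unbiased $b$-bit compressor on $K$ with variance $O\big((1+W(C)^2)\ln^3N/b\big)$.*

The relaxation we need is a form of the tensor PCA certificate of Hopkins, Shi and Steurer [21].

**Lemma 10.** *For odd $p\ge3$, there is a set $C\supseteq K_{p,n}$ that satisfies the assumptions of Lemma 9 and has $W(C)^2=O(n^{p/2}\sqrt{\ln n})$.*

Together with the first row of Table 2, these lemmas prove part 2 of Theorem 1 for odd $p$.

## 6 Conclusion

Atoms with short descriptions do not necessarily lead to short messages in polynomial time. For admissible atoms, the strength at which a single atom can hide in Gaussian noise bounds the cost of every efficient compressor from below. Under the planted clique conjectures, this bound is tight up to logarithms for sparse rank-one atoms of every fixed order.

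Our bounds are worst-case statements about gradients given as arrays, and they make no claim about a particular network. They do suggest a design rule. When back-propagation produces structured factors, these should be sampled before they are summed, because no efficient encoding can in general recover the saving afterwards.

Two questions remain. The first is the cost of biased protocols with total budget below $N$. The second is an exact characterization for all atomic sets. Theorem 6 cannot give one, since the Euclidean norm detects any atom once $\lambda^2$ exceeds $\sqrt N$ by a logarithmic factor.

## A Proofs of the lower bounds

### A.1 Proof of Lemma 3

Let $A_t=\mathbb E[\phi_t(G)(GG^T-I)]$. The Hermite component of degree two is
$$\phi_t^{=2}(y)=\tfrac12\langle A_t,\,yy^T-I\rangle. \tag{4}$$
Thus $\mathbb E\phi_t^{=2}(G+\lambda a)=\frac{\lambda^2}2a^TA_ta$. The definition of $U_r$ gives $\mathbb E\,U_{jh}\phi_t(G+\lambda a)=\mathbb E\phi_t(G+j\alpha a)$. Hence
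$$\Delta_t(a)=\sum_j\beta_j\,\mathbb E_G[\phi_t(G+j\alpha a)-\phi_t(G)]-\frac{\alpha^2}2a^TA_ta. \tag{5}$$
Since $|a^TA_ta|\le\mathbb E|\langle G,a\rangle^2-1|\le\sqrt2$, we get $|\Delta_t(a)|\le4+\alpha^2\le N$ for large $N$.

Now fix $N$ and put $u(t,z)=\mathbb E\phi(\sigma_tG+z)$. This function is smooth, with bounded derivatives on $[0,D]\times\mathbb R^N$. Differentiating the Gaussian density gives
$$\partial_tu(t,z)=\mathbb E\big[\phi(\sigma_tG+z)(\|G\|^2-N)\big].$$

For small $\delta>0$, let $V$ be the sum of the even contributions in $[0,t]$ and the odd contributions in $(t+\delta,D]$. Put
$$J_j=\mathbb E\big[u(t,V+j\alpha\sigma_ta)-u(t,V)\big],\qquad a\sim\mu .$$
The interval $(t,t+\delta]$ contains exactly one arrival, of type $j$, with probability $\delta\rho|\beta_j|+O(\delta^2)$. It contains two or more arrivals with probability $O(\delta^2)$. Therefore, uniformly in $t$,
$$\mathbb E\phi(H_{t+\delta})=\mathbb Eu(t+\delta,V)+\delta\rho\sum_{j\text{ even}}|\beta_j|J_j+O(\delta^2),$$
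$$\mathbb E\phi(H_t)=\mathbb Eu(t,V)+\delta\rho\sum_{j\text{ odd}}|\beta_j|J_j+O(\delta^2).$$

We subtract, divide by $\delta$, and use $\Pr(V\ne Z_t)=O(\delta)$. Since $G$ and $a$ are symmetric, inserting the sign $\xi$ changes none of the expectations. We obtain
$$\frac d{dt}\mathbb E\phi(H_t)=\operatorname{tr}A_t-\rho\sum_j\beta_j\,\mathbb E_{G,a}[\phi_t(G+j\alpha a)-\phi_t(G)].$$
Isotropy and the choice of $\rho$ give $\rho\frac{\alpha^2}2\mathbb E_a[a^TA_ta]=\operatorname{tr}A_t$. Comparing with (5) proves the lemma. $\square$

### A.2 Proof of Lemma 4

The odd Hermite components of $\phi_t$ vanish because $\phi_t$ is even. By (2) and (3), the even components of degree at most $2D$ cancel in $F_t$. Thus
$$F_t=\sum_{q>2D}\Big(\sum_j\beta_j(jh)^q\Big)\phi_t^{=q}.$$
Since $jh\le D^{-3}$ and $\|\phi_t\|_2\le1$, orthogonality gives $\|F_t\|_2\le4D^{-6D}$. By Markov's inequality,
$$\Pr(|F_t(G)|\ge\tau/4)\le256D^{6d-12D}\le256D^{-6D}.$$

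For the second part, let $g_j(z)=\phi_t(z+j\alpha a)$, which takes values in $[0,1]$. Since $\alpha=h\lambda$,
$$(U_{jh}\phi_t)(z+\lambda a)=(U_{jh}g_j)(z).$$
So $F_t(z+\lambda a)$ equals $\sum_j\beta_jU_{jh}g_j(z)$ plus a polynomial of degree at most two. Write $F_t(z+\lambda a)=Q(z)+E(z)$, where $Q$ is the Hermite projection onto degrees at most $d$. Then
$$\|E\|_2\le4(D^{-3})^{d+1}=4\tau D^{-3},\qquad \|Q\|_2\ge|\mathbb EQ(G)|=|\Delta_t(a)|\ge D^{-d}.$$

The Carbery–Wright inequality [22] states that every nonzero polynomial $Q$ of degree at most $d$ satisfies
$$\Pr\big(|Q(G)|\le\varepsilon\|Q\|_2\big)\le C_0\,d\,\varepsilon^{1/d},$$
where $C_0$ is universal. Taking $\varepsilon=D^{-2d}$ gives $\Pr(|Q(G)|\le\tau)\le C_0d/D^2\le C_0/D$. Markov's inequality gives $\Pr(|E(G)|\ge\tau/4)\le256/D^6$. Outside these two events, $|F_t(G+\lambda a)|>3\tau/4$. $\square$

### A.3 Proof of Theorem 2

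*The atomic norm.* The total number of arrivals is dominated by a Poisson variable of mean $4\rho D$. It exceeds $12\rho D$ with probability at most $e^{-4\rho D}$, which is negligible because $\rho\ge2D^8$. Each contribution has atomic norm at most $D\alpha$.

We also have $\sigma_0\le1/N$, and $\|G\|\le2\sqrt N$ except with negligible probability. By (1), this gives $\|\sigma_0G\|_\mu\le2$. Hence, except with negligible probability,
$$\|X\|_\mu\le12\rho D^2\alpha+2=24ND^6/\lambda+2\le R .$$

*Indistinguishability.* Suppose that a test $\phi$ has advantage at least $N^{-c_0}$ between $H_0$ and $H_D$ for infinitely many $N$, where $c_0$ is a positive integer. We build a detector along these $N$.

Let $t$ be uniform on $[0,D]$ and put $c=c_0+4$. By Lemma 3, for large $N$,
$$\mathbb E_{t,a}|\Delta_t(a)|\ge\frac{N^{-c_0}}{\rho D}\ge4N^{-c}.$$
Call $a$ *good* if $\mathbb E_t|\Delta_t(a)|\ge2N^{-c}$. Since $|\Delta_t(a)|\le N$, the good atoms have measure at least $N^{-c-1}$. For the same reason, every good atom satisfies
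$$\Pr_t\big(|\Delta_t(a)|\ge N^{-c}\big)\ge N^{-c-1}. \tag{6}$$

Take $d=\lceil c\ln N/\ln D\rceil$. For large $N$ we have $2\le d\le D$ and $N^c\le D^d\le DN^c$. In particular, $\tau=D^{-3d}$ is inverse-polynomial. On input $y$, the detector proceeds as follows.

1. Reject if $\|y\|>N$.
2. Draw $N^{c+2}$ independent uniform times $t\in[0,D]$.
3. For each of them, estimate $F_t(y)$ to within $\tau/4$, with failure probability at most $e^{-N}$.
4. Accept if some estimate has absolute value at least $\tau/2$, and reject otherwise.

Step 3 takes polynomial time. Indeed, by (3) and (4), each term of $F_t(y)$ is the mean of a random variable with polynomially bounded variance. That variable can be sampled by drawing $Z_t$, a Gaussian vector and a sign, and running the test once. The median of means gives the required accuracy and confidence.

If $y=G$, then part 1 of Lemma 4 and a union bound show that the detector accepts with negligible probability. Here we use $D^{-6D}\le N^{-6\ln D}$.

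Now let $y=G+\lambda a$ with $a$ good. Step 1 rejects with negligible probability. By (6), with probability at least $1-e^{-N}$ some sampled time satisfies $|\Delta_t(a)|\ge N^{-c}\ge D^{-d}$. The times are independent of $G$, so part 2 of Lemma 4 applies to the first such time. The detector therefore accepts with probability $1-O(1/D)$. This contradicts the assumption that $\mu$ is hidden. $\square$

### A.4 Proof of Lemma 5

We use the following inequality of Bobkov and Chistyakov [23]. If $Y_1,\dots,Y_M$ are independent random vectors in $\mathbb R^N$, and $m(Y)$ denotes the essential supremum of the density of $Y$, then
$$m(Y_1+\dots+Y_M)^{-2/N}\ge\frac1e\sum_im(Y_i)^{-2/N}.$$

Fix all randomness of the protocol. The complete transcripts form a prefix-free set, so at most $2^\ell$ of them have length at most $\ell$.

The inputs that produce a given transcript form a product set. Let its factors have probabilities $q_1,\dots,q_M>0$, and put $q=\prod_iq_i$. Conditionally on the transcript, the $z_i$ are independent, with densities at most $(2\pi)^{-N/2}/q_i$. The inequality above and the AM–GM inequality give, conditionally,
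$$m\Big(\sum_iz_i\Big)^{-2/N}\ge\frac{2\pi}e\sum_iq_i^{2/N}\ge\frac{2\pi M}e\,q^{2/(NM)}.$$

The output is determined by the transcript. A ball of radius $\sqrt{\theta MN}$ has volume at most $(2\pi e\theta M)^{N/2}$. The probability of producing this transcript and succeeding is therefore at most $q^{1-1/M}(e^2\theta)^{N/2}$.

The values of $q$ sum to at most $1$ over transcripts. By concavity, $\sum q^{1-1/M}\le2^{\ell/M}$, where the sum is over complete transcripts of length at most $\ell$ and positive probability. $\square$

### A.5 Proof of Theorem 6

*Averaging.* Put $M=\lceil B/N\rceil$ and $s=\lfloor P/M\rfloor$. Then $M\le P$, $M\le2B/N$ and $P/s\le2M$. Let $\theta=2^{-12}$. Suppose that, for infinitely many $N$, an efficient $B$-bit protocol has error at most
$$\varepsilon^2=\frac{\theta N}{16MR^2}.$$

We define a test on $(z_1,\dots,z_M)$. For each $i$, give $z_i/R$ to a separate group of $s$ workers, and give $0$ to the remaining workers. Run the protocol for at most eight times its bound on expected running time. Accept if it stops within $4B$ bits and its output satisfies
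$$\Big\|\frac{PR}s\,\hat x-\sum_iz_i\Big\|^2\le\theta MN .$$

Suppose first that the $z_i$ are independent copies of $X$. By Theorem 2, all inputs are valid except with negligible probability. On valid inputs, the left side has expectation at most $(2MR)^2\varepsilon^2=\theta MN/4$. Markov's inequality, applied to the error, the length and the running time, shows that the test accepts with probability at least
$$1-\tfrac14-\tfrac14-\tfrac18-o(1)\ge\tfrac13 .$$

Suppose next that the $z_i$ are independent copies of $X'+G$. Condition on the copies of $X'$ and regard each group as one worker. By Lemma 5, the test accepts with probability at most
$$2^{4B/M}(e^2\theta)^{N/2}\le(e^2/16)^{N/2}=o(1).$$

Given a single challenge vector, place it at a uniformly random position among the $M$. Fill the earlier positions with samples of $X$ and the later ones with samples of $X'+G$. The resulting test distinguishes $X$ from $X'+G$ with advantage at least $1/(4M)$. This contradicts Theorem 2, since $M$ is polynomial.

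Hence, for all large $N$, the error exceeds
$$\varepsilon^2\ge\frac{\theta N^2}{32BR^2}=\Omega\Big(\frac{\lambda^2}{BD^{12}}\Big).$$

*Training.* Take $f_i(w)=-\langle x_i,w\rangle$ with $x_i\in K_\mu$. Then
$$f(w)-\min f=\frac{\|\gamma w-\bar x\|^2}{2\gamma}.$$
A training protocol thus gives an averaging protocol with output $\gamma\hat w$, and the first part applies.

*Unbiased compression.* Suppose that a $b$-bit compressor has variance at most $v$. Let $P=\lceil N/b\rceil$ workers use it independently, and average the results. This is a protocol with $B=Pb\in[N,PN]$ and error at most $v/P$. The first part gives $v=\Omega(\lambda^2/(bD^{12}))$. $\square$

### A.6 Proof of Lemma 7

We first convert bits to Gaussians, following [24, 25]. Let $\eta=1/\ln n$, let $\nu$ be the standard normal density, and put
$$r(z)=\min\{1,\tfrac12e^{\eta z-\eta^2/2}\}.$$
Map the bit $1$ to a sample from the density proportional to $r\nu$. Map the bit $0$ to a sample from the density proportional to $(1-r)\nu$. Both can be drawn by rejection sampling.

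We have $r(z)\nu(z)\le\frac12\nu(z-\eta)$, with equality for $z\le(\ln2)/\eta$. Hence $\int r\nu=\frac12-e^{-\Omega(\ln^2n)}$. Up to negligible total variation, the bit $1$ is therefore mapped to $\mathcal N(\eta,1)$, and a uniform bit is mapped to $\mathcal N(0,1)$.

Suppose that $\mu_\kappa$ has a detector at strength $\lambda=\eta\kappa^{p/2}$. We are given a hypergraph on $pn$ vertices, possibly with a planted clique of size $p\kappa=o(\sqrt{pn})$. One *trial* consists of the following steps.

1. Split the vertices uniformly at random into $p$ ordered lists of length $n$.
2. Form the $0/1$ tensor of hyperedges with one vertex in each list.
3. Convert each entry independently as above.
4. In each mode, multiply each slice by an independent uniform sign.
5. Run the detector on the result.

We run polynomially many trials and accept if any trial accepts.

Without a clique, the tensor in each trial is within negligible total variation of $G$. By a union bound, we accept with negligible probability.

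With a clique, condition on its vertex set. Call a trial *balanced* if each list contains exactly $\kappa$ clique vertices. By log-concavity of binomial coefficients, this is the most likely vector of counts, so it has probability at least $(p\kappa+1)^{-p}$.

In a balanced trial, the positions of the clique vertices and the signs determine an atom $a$ with law $\mu_\kappa$. Conditionally on the lists and the signs, the tensor is within negligible total variation of $G+\lambda a$.

With inverse-polynomial probability, a trial is balanced and its atom lies in the set on which the detector succeeds. These events are independent across trials, and independent of the hyperedges outside the clique. For a large enough polynomial number of trials, one of them occurs with probability $1-o(1)$. The detector accepts on the first such trial with probability $1-o(1)$. This contradicts $\mathrm{PC}_p$. $\square$

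## B Analysis of the compressors

We begin with two remarks that apply to all the schemes.

*Changing the budget.* Suppose that an unbiased compressor uses at most $b_0\ge1$ expected bits and has second moment at most $v_0$. Then, for each $b\ge2$, there is an unbiased $b$-bit compressor with
$$\text{variance}\le2b_0v_0/b. \tag{7}$$
If $b\le b_0$, send a flag bit, run the compressor with probability $(b-1)/b_0$, and divide its output by that probability. If $b>b_0$, average $\lfloor b/b_0\rfloor$ independent copies.

*Finite precision.* We may first round the input stochastically to polynomially many digits. This is unbiased, takes expected polynomial time, and keeps the input in $2K_{p,k}$. An approximate SVD leaves a residual of $\ell_1$ norm at most $1$, whose entries we include as further atoms. These steps preserve exact unbiasedness and affect only constants.

### B.1 Proof of Lemma 8

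Let $t_i\sim\mathrm{Bernoulli}(|\lambda_i|/L)$, and let $\hat a_i$ be the description of $a_i$, with all these variables independent. The estimator
$$\hat x=L\sum_it_i\operatorname{sign}(\lambda_i)\,\hat a_i$$
is unbiased. Its second moment is at most
$$\|x\|^2+L\sum_i|\lambda_i|\,\mathbb E\|\hat a_i\|^2=O(L^2).$$
At most one atom is kept in expectation, so the expected message length is $O(\ell)$. Now apply (7). $\square$

### B.2 Proof of Lemma 9

We use the matrix deviation inequality [26]. Let $A$ be an $m\times N$ matrix of independent uniform signs, and let $T$ be a bounded symmetric set. There is a universal $C_1$ such that, for every $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in T}\big|\|Az\|-\sqrt m\,\|z\|\big|\le C_1\Big(W(T)+u\sup_{z\in T}\|z\|\Big).$$

Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, let $A_j$ be a shared random sign matrix with $2^j$ rows. Let $y_j$ be $A_jx$ rounded to multiples of $1/N$. Then $\|y_j-A_jx\|\le1$, and $y_j$ takes $O(2^j\ln N)$ bits.

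Let $x_j\in C$ be the output of the given algorithm on $(A_j,y_j)$. Since $x\in C$, we have $\|A_jx_j-y_j\|\le2$, and so $\|A_j(x_j-x)\|\le3$. The deviation inequality with $T=2C$ gives
$$\mathbb E\|x_j-x\|^2=O\big(2^{-j}(1+W(C)^2)\big). \tag{8}$$

Put $x_{-1}=0$, and let $x_{J+1}$ be an unbiased stochastic rounding of $x$ to multiples of $1/N$. These two vectors also satisfy (8), and $x_{J+1}$ takes $O(N\ln N)$ bits. With independent $t_j\sim\mathrm{Bernoulli}(2^{-j})$, define
$$\hat x=\sum_{j=0}^{J+1}2^jt_j\,(x_j-x_{j-1}).$$

When $t_j=1$, the worker sends the data for levels $j$ and $j-1$. The expected length is $O(\ln^2N)$. The sum telescopes in expectation, so $\mathbb E\hat x=\mathbb Ex_{J+1}=x$. By (8),
$$\mathbb E\|\hat x\|^2\le\mathbb E\|x_{J+1}\|^2+\sum_j2^j\,\mathbb E\|x_j-x_{j-1}\|^2=O\big((1+W(C)^2)\ln N\big).$$
Now apply (7). $\square$

### B.3 Proof of Lemma 10

Put $m=n^{(p-1)/2}$ and view a tensor as an $n\times m^2$ matrix $T$. For a symmetric $m^2\times m^2$ matrix $M$, define its partial transpose by
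$$M^\Gamma_{(a,b),(c,d)}=M_{(a,d),(c,b)}.$$
This operation preserves traces and inner products, and it fixes the identity. Let $C$ be the set of $T$ for which there are symmetric $U$ and $M$ with
$$\begin{pmatrix}U&T\\T^T&M\end{pmatrix}\succeq0,\qquad M^\Gamma\succeq0,\qquad \operatorname{tr}U\le1,\qquad \operatorname{tr}M\le1.$$

The set $C$ is compact, convex and symmetric. It contains $u(y\otimes z)^T$ for all unit vectors $u,y,z$: take $U=uu^T$ and $M=M^\Gamma=(y\otimes z)(y\otimes z)^T$. Hence $C\supseteq K_{p,n}$.

The feasible region in $(T,U,M)$ is bounded and has a polynomial-time separation oracle. It contains a ball of inverse-polynomial radius around $(0,\frac I{2n},\frac I{2m^2})$. The ellipsoid method therefore supplies the algorithm required in Lemma 9.

A Gram factorization of the block matrix gives $T=YZ^T$, with $YY^T=U$ and $ZZ^T=M$. Both $Y$ and $Z$ have Frobenius norm at most $1$, so $\|T\|\le1$.

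View $G$ as an $n\times m^2$ matrix with rows $g_i$, and put $E_i=(g_ig_i^T)^\Gamma-I$. For every $T\in C$,
$$\langle G,T\rangle^2=\langle GZ,Y\rangle^2\le\langle G^TG,M\rangle=n\operatorname{tr}M+\Big\langle\sum_iE_i,\,M^\Gamma\Big\rangle\le n+\Big\|\sum_iE_i\Big\|_{\rm op}.$$

The $E_i$ are independent, symmetric and centered. Let $G_i$ be $g_i$ reshaped as an $m\times m$ matrix. Then $(g_ig_i^T)^\Gamma$ acts on $m\times m$ matrices by $V\mapsto G_iV^TG_i$. Thus $\|E_i\|_{\rm op}\le\|G_i\|_{\rm op}^2+1$, and $\mathbb E\|E_i\|_{\rm op}^2=O(m^2)$. Symmetrization and the matrix Khintchine inequality [27] give
$$\mathbb E\Big\|\sum_iE_i\Big\|_{\rm op}=O(\sqrt{\ln m})\Big(\sum_i\mathbb E\|E_i\|_{\rm op}^2\Big)^{1/2}=O(m\sqrt{n\ln n}).$$
Since $m\sqrt n=n^{p/2}\ge n$, Jensen's inequality gives $W(C)^2=O(n^{p/2}\sqrt{\ln n})$. $\square$

### B.4 From compression to averaging and training

Suppose that an unbiased compressor on $K_{p,k}$ has variance at most $S/b$ for $b=2$, where $S\ge1$. Its second moment is then at most $v=1+S/2$. We run $T=\lfloor B/2\rfloor$ rounds. In round $t$, the server picks a uniformly random worker, which sends a compressed vector $\hat g_t$.

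For averaging, the worker compresses its input. The mean of the $\hat g_t$ is unbiased for $\bar x$, and its error is at most $v/T=O(S/B)$.

For training, start at $w_0=0$ and let the worker compress a subgradient at $w_{t-1}$. The server updates
$$w_t=w_{t-1}-\frac2{\gamma(t+1)}\,(\hat g_t+\gamma w_{t-1}).$$
Then $-\gamma w_t$ is a convex combination of $\hat g_1,\dots,\hat g_t$ with fixed weights. Hence the stochastic subgradient $\hat g_t+\gamma w_{t-1}$ of $f$ has second moment at most $4v$.

We use the following result of [28]. For a $\gamma$-strongly convex function with stochastic subgradients of second moment at most $v'$, these step sizes give expected error at most $2v'/(\gamma(T+1))$ at the point
$$\hat w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_{t-1}.$$
With $v'=4v$, the training error is $O(S/(\gamma B))$. Both protocols are efficient whenever the compressor is, since $B$ is polynomial in $N$. This completes the proof of Theorem 1. $\square$
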